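# Optimal rates of convergence for noiseless regression estimation of Sobolev functions with unknown design measure and adaptive random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $m$ from a ball of the Sobolev space $W^p_\tau$, where $1<\tau<\infty$ and $p>d/\tau$, is observed without error at $n$ points, which may be chosen sequentially and at random. The $L_1$ error is computed with respect to an unknown probability measure $\mu$ on $[0,1)^d$. For every $\mu$, the minimax error over the dyadic scramblings of $\mu$ is determined up to logarithmic factors. A single estimate, which needs only an upper bound on $p$, attains it up to such factors for all $\mu$ at once. For the class of $s$-dimensional measures ($0<s<d$), defined by bounds on the mass and on the number of charged dyadic cubes, the optimal exponent is

$$\min\Big\{\frac pd,\ \frac{p+s}{d}-\frac1\tau,\ \frac{p}{d-s}-\frac1\tau\Big\}.$$

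Deterministic designs and nonadaptive designs reach only the strictly smaller exponent $p/d-(d-s)/(d\tau)$. Neither exponent improves if the function and the measure are kept fixed as $n$ grows. Hence, in contrast to the case of Hölder classes, an adaptive choice of the design improves the rate of convergence.

*AMS classification:* Primary 62G08; secondary 62L05, 65D15.

*Key words and phrases:* adaptive design, individual lower bound, $L_1$ error, minimax rate of convergence, noiseless regression, Sobolev space.

## 1 Introduction

Suppose that a function $m:\mathbb R^d\to\mathbb R$, for instance the response of a computer experiment, can be evaluated exactly at $n$ points of one's choice. An *estimate* may use an auxiliary random variable $U$. It selects the points

$$z_1=z_1(U),\qquad z_l=z_l\big(U,m(z_1),\dots,m(z_{l-1})\big)\quad(l=2,\dots,n),$$

and computes a function $m_n$ from $U,m(z_1),\dots,m(z_n)$. All these maps are assumed to be measurable. The estimate is *deterministic* if it does not use $U$, and *nonadaptive* if the points depend on $U$ only. Its error is

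$$\int|m_n(x)-m(x)|\,\mu(dx).$$

The design measure $\mu$ is the distribution of the inputs to which $m_n$ will later be applied. It is not available when $m_n$ is constructed.

This problem was studied by Kohler (2014) for Hölder classes of order $p$. The optimal rate there is $n^{-p/d}$. A grid attains it if $\mu$ has bounded support, and the exponent cannot be improved even for a fixed function. So nothing is gained by looking at the data while choosing the design.

A Hölder condition limits the roughness of $m$ equally at all points. In scattered data approximation one usually bounds only an integral of the derivatives (cf. Wendland (2005)). Then $m$ may be roughest exactly where $\mu$ lives. This article considers the following classes.

**Definition 1** *Let $1<\tau<\infty$, $p>d/\tau$ and $C>0$. For a cube $S$ or $S=\mathbb R^d$ put*

$$|f|_S^\tau=\sum_{|\beta|=p}\int_S|\partial^\beta f(x)|^\tau dx$$

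*if $p\in\mathbb N$, and otherwise*

$$|f|_S^\tau=\sum_{|\beta|=\lfloor p\rfloor}\int_S\int_S\frac{|\partial^\beta f(x)-\partial^\beta f(y)|^\tau}{\|x-y\|^{d+(p-\lfloor p\rfloor)\tau}}\,dx\,dy .$$

*The class $\mathcal F$ consists of all continuous $f:\mathbb R^d\to\mathbb R$ whose weak derivatives up to order $\lfloor p\rfloor$ are locally in $L_\tau$ and which satisfy $|f|_{\mathbb R^d}\le C$.*

For a set $\mathcal M$ of probability measures on $[0,1)^d$, the quantity of interest is

$$e_n(\mathcal M)=\inf_{m_n}\ \sup_{\mu\in\mathcal M}\ \sup_{m\in\mathcal F}\ \mathbf E\int|m_n-m|\,d\mu .$$

Restricting the infimum to deterministic or to nonadaptive estimates defines $e_n^{\rm det}(\mathcal M)$ and $e_n^{\rm non}(\mathcal M)$. Measures with unbounded support are not treated.

Noiseless regression with independent design points was analyzed by Kohler and Krzyżak (2013), Bauer et al. (2017) and Krieg, Novak and Sonnleitner (2022). If the points can be chosen and the error is measured in $L_q$ of the Lebesgue measure, the optimal rate for $\mathcal F$ is $n^{-p/d+\max\{0,1/\tau-1/q\}}$. A grid attains it, and neither adaptivity nor randomization improves it (cf. Novak and Triebel (2006) and Heinrich (2008)). More generally, for linear problems on convex symmetric classes, adaptivity improves deterministic methods by at most a factor of two (Gal and Micchelli (1980)).

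Whether a similar statement holds for randomized methods was a long-standing question (cf. Novak (1996)). Heinrich answered it in the negative. His examples include parametric integration of Sobolev functions (Heinrich (2023a)) and the approximation of matrices in mixed norms (Heinrich (2023b)). See Krieg, Novak and Ullrich (2024) for further results, mainly on general linear measurements.

Heinrich (2023b) is the work closest to this article. His method estimates the norm of every row of a matrix by sampling and then reads the largest rows. In the present language this corresponds to a measure which is uniform on one of several known parallel planes. It does not cover a support of unknown shape, for which there are exponentially many overlapping candidates, or mass which is spread unevenly over many scales.

In this article the problem is solved, up to logarithmic factors, for every class $\mathcal M$ that is invariant under permutations of the branches of the tree of dyadic cubes. The minimax error is given by an explicit functional of the measures, and the same estimate attains it for all such classes. This estimate searches at random, on all scales, around the largest local interpolation errors found so far. For the $s$-dimensional measures of Definition 4 below, the rate has three regimes. In each of them it is polynomially faster than the rate of any deterministic or nonadaptive estimate. Away from the boundaries between the regimes it is determined up to a constant.

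The following notation is used. Put

$$\alpha=\frac pd-\frac1\tau>0,\qquad \tau'=\frac{\tau}{\tau-1},\qquad N_j=2^{jd}.$$

$\mathcal Q_j$ is the partition of $[0,1)^d$ into $N_j$ half-open cubes of side length $2^{-j}$, the dyadic cubes of level $j$. A *measure* is always a probability measure on $[0,1)^d$. For $A\subseteq\mathcal Q_j$, the number of cubes in $A$ is $|A|$, and the measure of their union is $\mu(A)$. The supremum norm on a set $S$ is $\|\cdot\|_{\infty,S}$.

The relation $a\lesssim b$ means $a\le c\cdot b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants, and the meaning of "sufficiently large $n$", depend only on $d,p,\tau,C$ and, where they occur, on the parameters $M,s,K$ introduced below. They never depend on $m$ or $\mu$.

Section 2 contains the estimate and the main results, and Section 3 the proofs.

## 2 Main results

An estimate which ignores $\mu$ cannot compete with one which knows $\mu$ exactly, since a known point mass needs only one observation. We therefore compare with estimates which know how the mass of $\mu$ is split at every scale, but not where the pieces lie. The following transformations are borrowed from quasi-Monte Carlo integration (cf. Owen (1995)).

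**Definition 2** *Let $\Pi_j$ be the finite group of all bijections of $[0,1)^d$ which are translations on each cube of $\mathcal Q_j$ and permute the cubes of $\mathcal Q_i$ for every $i\le j$. For a measure $\mu$ put $\mu^\pi=\mu\circ\pi^{-1}$ and*

$$[\mu]=\{\mu^\pi:\ \pi\in\Pi_j,\ j\ge0\}.$$

*The elements of $[\mu]$ are the scramblings of $\mu$. A class $\mathcal M$ is invariant if $[\mu]\subseteq\mathcal M$ for all $\mu\in\mathcal M$.*

The minimax error will be described by the following functional.

**Definition 3** *Let $0\le i\le j$, $1\le T\le N_i$ and $u\ge1$ be integers. A union $H$ of cubes of $\mathcal Q_j$ has type $(j,i,T,u)$ if it meets at most $T$ cubes of $\mathcal Q_i$ and has at most $u$ of its cubes in each of them. For $t\ge1$, the type is $t$-admissible if*

$$T\cdot\frac{N_j}{N_i\cdot u}\ge t .$$

*We set*

$$\Psi_t(\mu)=\sup\ N_j^{-\alpha}\,(Tu)^{-1/\tau}\,\mu(H),$$

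*where the supremum is over all $t$-admissible types and all sets $H$ of that type.*

Finding one of $u$ small cubes in a cube of level $i$ by blind search takes about $N_j/(N_iu)$ trials. Admissibility says that doing so $T$ times costs at least $t$ trials. The factor $N_j^{-\alpha}(Tu)^{-1/\tau}$ is the height which $\mathcal F$ allows for $Tu$ bumps of width $2^{-j}$.

Next we define the estimate. Fix $M\in\mathbb N$. For a dyadic cube $Q$, let $P_Q$ be the polynomial of degree at most $M$ in each variable which interpolates $m$ on the equidistant grid of $(M+1)^d$ points in the closure of $Q$. With $Q^+$ the parent of $Q$, put

$$\Delta_Q=(P_Q-P_{Q^+})\cdot 1_Q ,$$

where $P_{Q^+}=0$ for $Q=[0,1)^d$. To *inspect* $Q$ means to compute $\Delta_Q$, which takes at most $2(M+1)^d$ observations. The cubes of each level are *ranked* by decreasing $\|\Delta_Q\|_{\infty,Q}$, with ties broken by a fixed order.

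A *search* has as parameters a level $j\ge1$, an integer $1\le b\le N_j$, and real numbers $0<\nu\le N_j$ and $k_0,\dots,k_{j-1}\ge0$. It uses the following independent random choices.

- Each $Q\in\mathcal Q_j$ is a *seed* with probability $\nu/N_j$.
- For distinct $Q,Q'\in\mathcal Q_j$ there is an *arrow* from $Q$ to $Q'$ with probability $q_i=\min\{1,k_iN_i/N_j\}$. Here $i$ is the level of the smallest dyadic cube containing both.

The search first inspects all seeds. Then it repeats the following step $b$ times. Among the cubes which it has inspected but not yet expanded, it takes the highest ranking one, if there is any, and *expands* it: it inspects all cubes to which an arrow leads from this cube.

Sampling near earlier finds is the idea of adaptive cluster sampling (Thompson (1990)). Arrows which give equal weight to all scales appear in the network models of Kleinberg (2001).

Now put

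$$L=\lceil(\log_2n)^2\rceil,\qquad \nu=\frac{n}{16(M+1)^dL^3},$$

and assume that $n$ is so large that $\nu\ge1$. We first inspect all cubes of the levels with $N_j\le\nu$. Then, for every $j\le L$ with $N_j>\nu$ and every $b\in\{1,2,4,\dots\}$ with $b\le\nu$, we run an independent search with $k_0=\dots=k_{j-1}=\nu/b$. We stop early if the next inspection would exceed the budget of $n$ observations. With $\mathcal I$ the set of all inspected cubes, the estimate is

$$m_n=\sum_{Q\in\mathcal I}\Delta_Q. \tag{1}$$

Its definition involves only $n$, $d$ and $M$.

**Theorem 1** *Let $\mathcal F$ be as in Definition 1, and let $m_n$ be the above estimate with $M\ge p$. Then for sufficiently large $n$*

$$\sup_{m\in\mathcal F}\ \mathbf E\left\{\sup_\mu\frac{\int|m_n-m|\,d\mu}{\Psi_n(\mu)}\right\}\lesssim(\log n)^{16+8\alpha},$$

*where the inner supremum is over all probability measures on $[0,1)^d$.*

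We have not tried to optimize the power of the logarithm. Apart from logarithmic factors, the bound cannot be improved for any $\mu$, even by an estimate designed for $[\mu]$.

**Theorem 2** *Let $\mathcal F$ be as in Definition 1. For every probability measure $\mu$ on $[0,1)^d$ and every $n\ge2$,*

$$e_n([\mu])\gtrsim\frac{\Psi_n(\mu)}{\log n}.$$

Thus for every nonempty invariant class, $e_n(\mathcal M)$ equals $\sup_{\mu\in\mathcal M}\Psi_n(\mu)$ up to logarithmic factors.

If either adaptivity or randomization is given up, a different functional appears. Put

$$\|\mu\|_j=\Big(\sum_{Q\in\mathcal Q_j}\mu(Q)^{\tau'}\Big)^{1/\tau'},\qquad \Lambda_n(\mu)=n^{-\alpha}\,\|\mu\|_{\lceil(\log_2n)/d\rceil}.$$

**Theorem 3** *Let $\mathcal F$ be as in Definition 1. For sufficiently large $n$ and every probability measure $\mu$ on $[0,1)^d$,*

$$e_n^{\rm det}([\mu])\asymp e_n^{\rm non}([\mu])\asymp\Lambda_n(\mu).$$

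*The upper bounds are attained by piecewise polynomial interpolation on a grid which does not depend on $\mu$.*

So $\Lambda_n(\mu)/\Psi_n(\mu)$ measures the gain from an adaptive random design. If one formally puts $1/\tau=0$, both functionals are of order $n^{-p/d}$ for every $\mu$, in agreement with Kohler (2014). For finite $\tau$, both are of order $n^{-p/d}$ for the Lebesgue measure and of order $n^{-\alpha}$ for a point mass. The gain occurs between these extremes.

**Definition 4** *Let $0<s<d$ and $K\ge1$. The class $\mathcal M_{s,K}$ of $s$-dimensional measures consists of all $\mu$ such that for every $j\ge0$*

$$\max_{Q\in\mathcal Q_j}\mu(Q)\le K2^{-js}\qquad\text{and}\qquad|\{Q\in\mathcal Q_j:\mu(Q)>0\}|\le K2^{js}.$$

This class is invariant. A measure with a bounded density with respect to the surface measure of a compact $s$-dimensional $C^1$ submanifold belongs to it for some $K$. So does every Ahlfors $s$-regular measure.

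The class is nonempty for $K\ge2^d$. Indeed, take a random point whose binary digit vectors are independent. Let the $l$-th one be uniform on $\{0,1\}^d$ if $\lfloor ls/d\rfloor>\lfloor(l-1)s/d\rfloor$, and zero otherwise. The distribution of this point gives equal mass to $2^{d\lfloor js/d\rfloor}$ cubes of level $j$.

Put

$$\kappa_1=\frac pd,\qquad\kappa_2=\frac{p+s}d-\frac1\tau,\qquad\kappa_3=\frac p{d-s}-\frac1\tau,\qquad\kappa=\min\{\kappa_1,\kappa_2,\kappa_3\},$$

and

$$\kappa_0=\frac pd-\frac{d-s}{d\tau}.$$

**Theorem 4** *Let $\mathcal F$ be as in Definition 1 and let $0<s<d$. Let $\mathcal M$ be a nonempty invariant subset of $\mathcal M_{s,K}$. If $s\in\mathbb N$, then $\mathcal M$ may instead be the set of the uniform distributions on $[0,1)^s\times\{y\}$, $y\in[0,1)^{d-s}$. Then the following holds for sufficiently large $n$.*

**a)** *We have*

$$n^{-\kappa}\lesssim e_n(\mathcal M)\lesssim(\log n)^{16+8\alpha}\,n^{-\kappa},$$

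*and the estimate of Theorem 1 satisfies the upper bound.*

**b)** *If only one of $\kappa_1,\kappa_2,\kappa_3$ equals $\kappa$, then $e_n(\mathcal M)\asymp n^{-\kappa}$. The estimate used here depends on $p$, $\tau$ and $s$.*

**c)** *We have $e_n^{\rm det}(\mathcal M)\asymp e_n^{\rm non}(\mathcal M)\asymp n^{-\kappa_0}$, and $\kappa_0<\kappa$.*

**Remark 1.** All three regimes occur, as the following exact rates for $\tau=2$ show.

| $(d,s,p)$ | smallest exponent | adaptive and random | deterministic or nonadaptive |
|---|---|---|---|
| $(3,2,2)$ | $\kappa_1$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $(3,1,3)$ | $\kappa_2$ | $n^{-5/6}$ | $n^{-2/3}$ |
| $(5,1,3)$ | $\kappa_3$ | $n^{-1/4}$ | $n^{-1/5}$ |

For $\tau=2$ and $s>d/2$, the rate $n^{-p/d}$ of the Hölder case is retained exactly. For integer $s$, a support of completely unknown shape gives the same exponent as a plane of known direction and unknown position.

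**Remark 2.** The error is linear in $\mu$. Hence the upper bounds in Theorem 4 also hold for all mixtures of measures from $\mathcal M_{s,K}$.

In Theorem 4 the worst function and the worst measure may depend on $n$. Our last result shows that neither exponent is caused by this.

**Theorem 5** *Let $\mathcal F$ be as in Definition 1 and let $0<s<d$. There is a constant $K$, depending only on $s$ and $d$, with the following property. For every sequence $(m_n)$ of estimates and every sequence of positive numbers $a_n\to0$, there are $m\in\mathcal F$ and $\mu\in\mathcal M_{s,K}$ such that*

$$\limsup_{n\to\infty}\frac{\mathbf E\int|m_n-m|\,d\mu}{a_n\cdot n^{-\kappa}}=\infty .$$

*If all $m_n$ are nonadaptive, or all are deterministic, the same holds with $\kappa_0$ in place of $\kappa$.*

## 3 Proofs

### 3.1 Proof of Theorem 1

We need three lemmas. Let $A_{j,b}$ be the set of the $b$ highest ranking cubes of $\mathcal Q_j$. For fixed $m$ this set is not random.

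**Lemma 1** *Let $m\in\mathcal F$ and $M\ge p$. Let $\mathcal I$ be any finite set of dyadic cubes containing $[0,1)^d$, and define $m_n$ by (1). Then for every $\mu$*

$$\int|m_n-m|\,d\mu\lesssim\sum_{j\ge1}\ \sum_{b\in\{1,2,4,\dots,N_j\}}N_j^{-\alpha}\,b^{-1/\tau}\,\mu(A_{j,b}\setminus\mathcal I). \tag{2}$$

*In particular, the error is bounded by a constant.*

**Proof.** We use the Bramble–Hilbert lemma (see Dupont and Scott (1980), which includes fractional orders) together with the Sobolev embedding for $p>d/\tau$ (see Adams (1975)). They state that on the unit cube $S$ there is a polynomial $P$ of degree less than $p$ with $\|f-P\|_{\infty,S}\lesssim|f|_S$. Our interpolation operator reproduces such polynomials and is bounded in the supremum norm. By scaling,

$$\|m-P_Q\|_{\infty,Q}\lesssim N_j^{-\alpha}|m|_Q\quad(Q\in\mathcal Q_j),\qquad\text{where}\quad\sum_{Q\in\mathcal Q_j}|m|_Q^\tau\le C^\tau. \tag{3}$$

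Hence $m=\sum_j\sum_{Q\in\mathcal Q_j}\Delta_Q$ uniformly on $[0,1)^d$. Furthermore, $\sum_{Q\in\mathcal Q_j}\|\Delta_Q\|_{\infty,Q}^\tau\lesssim N_j^{-\alpha\tau}$ for $j\ge1$. A cube whose position in the ranking lies in $(b/2,b]$ therefore satisfies $\|\Delta_Q\|_{\infty,Q}\lesssim N_j^{-\alpha}b^{-1/\tau}$, and it belongs to $A_{j,b}$. Summation over the cubes outside $\mathcal I$ gives (2). $\square$

**Lemma 2** *For $1\le t\le t'$ and every $\mu$,*

$$\Psi_t(\mu)\ge2^{-p}\,t^{-p/d}\qquad\text{and}\qquad\Psi_t(\mu)\le(2^dt'/t)^{1+\alpha}\,\Psi_{t'}(\mu).$$

**Proof.** For the first inequality, choose $j$ with $t\le N_j<2^dt$ and take $H=[0,1)^d$, which has type $(j,j,N_j,1)$.

For the second, choose $l$ with $t'/t\le N_l<2^dt'/t$. Let $H$ have the $t$-admissible type $(j,i,T,u)$. Replace each of its cubes by a subcube of level $j+l$ of largest mass. The new set has mass at least $\mu(H)/N_l$, and its type $(j+l,i,T,u)$ is $t'$-admissible. $\square$

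The next lemma describes what a search can miss. Its proof merges clusters from fine to coarse scales, as is common in hierarchical percolation (cf., e.g., Koval, Meester and Trapman (2012)).

**Lemma 3** *Fix $m$, a search with parameters $j,b,\nu,k_0,\dots,k_{j-1}$, and $i_0\in\{0,\dots,j\}$. Put $A=A_{j,b}$.*

**a)** *The number of inspections is stochastically dominated by a sum of independent Bernoulli variables with total mean at most $\nu+b\sum_ik_i$.*

**b)** *There are random sets $D(R)\subseteq\{Q\in A:Q\subseteq R\}$, for $R\in\mathcal Q_i$ and $i_0\le i\le j$, such that the search inspects every cube of $A$ which lies in none of them. For all $t>0$ they satisfy*

$$\mathbf P\{|D(R)|\ge t\}\le\exp(-t\nu/N_j)\qquad(R\in\mathcal Q_{i_0}), \tag{4}$$

$$\mathbf P\{|D(R)|\ge t\}\le2\exp(-t^2k_{i-1}N_{i-1}/N_j)\qquad(R\in\mathcal Q_i,\ i>i_0). \tag{5}$$

*In the second case $D(R)$ is empty if $k_{i-1}N_{i-1}\ge N_j$.*

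**Proof.** a) The number of seeds is binomial with mean $\nu$. The number of arrows leaving a cube is a sum of independent Bernoulli variables. Its distribution is the same for all cubes, and its mean is at most $\sum_iq_iN_j/N_i\le\sum_ik_i$. The arrows leaving a cube are not looked at before that cube is expanded, so they are independent of the earlier steps. There are at most $b$ expansions.

b) The cubes of $A$ outrank all others. So the search expands cubes of $A$ as long as some inspected cube of $A$ is unexpanded. Since $|A|=b$, it reaches within $b$ steps a moment at which all inspected cubes of $A$ are expanded. It therefore inspects every cube which can be reached from a seed in $A$ by a path of arrows within $A$.

We construct sets $B(R)\subseteq\{Q\in A:Q\subseteq R\}$, proceeding from level $j$ to level $i_0$. Each $B(R)$ will depend only on the arrows within $R$. Each of its cubes will be reachable from each other one by a path within $B(R)$.

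For $Q\in\mathcal Q_j$ put $B(Q)=A\cap\{Q\}$. Now let $R^+\in\mathcal Q_{i-1}$ with $i>i_0$. Let $R_1$ be the first child of $R^+$ for which $|B(R_1)|$ is maximal. We *accept* $R_1$. We accept another child $R$ if there is an arrow from $B(R_1)$ to $B(R)$ and an arrow from $B(R)$ to $B(R_1)$. Let $B(R^+)$ be the union of the sets $B(R)$ of the accepted children. It has the two required properties. Put $D(R)=\emptyset$ for the accepted children and $D(R)=B(R)$ for the others.

Given the arrows within the children, a child $R\ne R_1$ is rejected with probability at most

$$2(1-q_{i-1})^{|B(R_1)|\cdot|B(R)|}\le2(1-q_{i-1})^{|B(R)|^2}.$$

Since $|D(R)|\ge t$ requires $|B(R)|\ge t$, this proves (5) and the last assertion.

Finally, for $R\in\mathcal Q_{i_0}$ put $D(R)=\emptyset$ if $B(R)$ contains a seed, and $D(R)=B(R)$ otherwise. The seeds are independent of the arrows, which gives (4). A cube of $A$ which lies in no set $D(R)$ belongs to a set $B(R)$ of level $i_0$ that contains a seed. Hence it is inspected. $\square$

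**Proof of Theorem 1.** Consider the procedure without early stopping. The complete levels need at most $2\nu$ inspections, and there are at most $L^2$ searches. By Lemma 3 a), the total number of inspections is dominated by a sum of independent Bernoulli variables with mean at most

$$2\nu+L^2(L+1)\nu\le4L^3\nu=\frac n{4(M+1)^d}.$$

By Chernoff's inequality, the budget is exceeded with probability at most $e^{-cn}$ for some $c>0$.

*In the first step we show that the cubes missed by one search form a small number of sets of admissible type.* Fix a search $(j,b)$ and put

$$v=\frac{LN_j}{\nu},\qquad u_i=\Big(\frac{L\,b\,N_j}{\nu N_{i-1}}\Big)^{1/2}\quad(1\le i\le j),\qquad t=\frac\nu{2^{d+1}L}.$$

For large $n$ we have $t\ge1$. Let $i_0$ be the largest $i$ with $u_i>v$, and let $i_0=0$ if there is no such $i$.

At most $b(j+1)$ dyadic cubes contain a cube of $A_{j,b}$. By (4) and (5), with probability at least $1-2b(j+1)e^{-L}$ we have $|D(R)|<v$ on level $i_0$ and $|D(R)|<u_i$ on all levels $i>i_0$. By the choice of $i_0$ this implies, for all $i\ge i_0$ and $R\in\mathcal Q_i$,

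$$|D(R)|<v,\qquad\text{and}\qquad|D(R)|<u_i\ \text{ if }i\ge1. \tag{6}$$

Assume (6). For $i_0\le i\le j$ and $u\in\{1,2,4,\dots,b\}$, let $H_{i,u}$ be the union of the cubes in those sets $D(R)$, $R\in\mathcal Q_i$, for which $u/2<|D(R)|\le u$. There are at most $2b/u$ such $R$. So $H_{i,u}$ has type $(j,i,T,u)$ with $T=\min\{2b/u,N_i\}$.

Suppose that $H_{i,u}$ is not empty. If $T=N_i$, then $u<2v$ yields

$$\frac{TN_j}{N_iu}=\frac{N_j}u>\frac\nu{2L}\ge t .$$

Otherwise $N_i>2b/u\ge2$. Then $i\ge1$, and $u<2u_i$ yields

$$\frac{TN_j}{N_iu}=\frac{2bN_j}{N_iu^2}>\frac{bN_j}{2N_iu_i^2}=t .$$

In both cases the type is $t$-admissible, and $Tu\le2b$. Hence $N_j^{-\alpha}(2b)^{-1/\tau}\mu(H_{i,u})\le\Psi_t(\mu)$ for every $\mu$. Summation over $i$ and $u$ gives

$$N_j^{-\alpha}b^{-1/\tau}\mu(A_{j,b}\setminus\mathcal I)\lesssim L^2\,\Psi_t(\mu)\qquad\text{for all }\mu. \tag{7}$$

*In the second step we sum over the searches.* Let $E$ be the event that the budget is not exceeded and that (6) holds for all searches. This event does not depend on $\mu$.

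The terms of (2) with $N_j\le\nu$ vanish. Those with $N_j>\nu$ and $b>\nu$ sum to at most a constant times $\nu^{-\alpha-1/\tau}=\nu^{-p/d}$. Those with $j>L$ sum to at most a constant times $2^{-Ld\alpha}$, which is smaller than $\nu^{-p/d}$ for large $n$. All other terms are covered by (7). Since $n/t\lesssim L^4$, Lemma 2 shows that on $E$, for all $\mu$,

$$\int|m_n-m|\,d\mu\lesssim L^4\Psi_t(\mu)+\nu^{-p/d}\lesssim L^4\Psi_t(\mu)\lesssim L^{8+4\alpha}\,\Psi_n(\mu).$$

Outside $E$, the ratio in Theorem 1 is at most a constant times $n^{p/d}$, by Lemmas 1 and 2. The probability of this case is at most a constant times $nL^3e^{-L}+e^{-cn}$, which tends to zero faster than any power of $n$. $\square$

### 3.2 Proof of Theorem 2

Choose an infinitely differentiable $\varphi:\mathbb R^d\to[0,1]$ which equals one on $[0,1]^d$ and has support in $(-1,2)^d$. For $Q\in\mathcal Q_j$ with lower corner $y_Q$, put $\varphi_Q(x)=\varphi(2^j(x-y_Q))$. We say that a point $z$ *probes* $Q$ if $\varphi_Q(z)\ne0$. A point probes at most $3^d$ cubes of each level.

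We have

$$\Big|\sum_{Q\in\mathcal Q_j}h_Q\varphi_Q\Big|_{\mathbb R^d}\lesssim N_j^\alpha\Big(\sum_{Q\in\mathcal Q_j}|h_Q|^\tau\Big)^{1/\tau}.$$

Indeed, scaling reduces this to integer translates of $\varphi$. For these it follows from the bounded overlap of the supports and the embedding of $W_\tau^{\lceil p\rceil}(\mathbb R^d)$ into $W^p_\tau(\mathbb R^d)$.

So there is a constant $c_*>0$ such that $\mathcal F$ contains the set $\mathcal F_0$ of all sums $\sum_{Q\in\mathcal Q_j}h_Q\varphi_Q$, $j\ge0$, with

$$\Big(\sum_{Q\in\mathcal Q_j}|h_Q|^\tau\Big)^{1/\tau}\le2c_*N_j^{-\alpha}.$$

The functions in $\mathcal F_0$ are uniformly bounded and vanish outside $(-1,2)^d$.

In the next lemma, bumps are placed on several scrambled copies of $H$. The estimate does not know which copy will be used to measure its error. The truncation of the error is needed only for Theorem 5. Here and below, random functions and measures are independent of $U$.

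**Lemma 4** *Let $H$ have the $(16\cdot3^dn)$-admissible type $(j,i,T,u)$. Assume that $H$ meets exactly $T'\ge1$ cubes $R\in\mathcal Q_i$, and that $\mu(H\cap R)\ge w$ for each of them. Let $\Pi=\Pi_j$. If $i\in\{0,j\}$, then $\Pi$ may be any subgroup of $\Pi_j$ acting transitively on $\mathcal Q_j$. Put*

$$h=c_*N_j^{-\alpha}(Tu)^{-1/\tau}.$$

*Then there is a random pair $(m,\pi)$ with finitely many values in $\mathcal F_0\times\Pi$ such that every estimate satisfies*

$$\mathbf E\int_{\pi(H)}\min\{|m_n-m|,h\}\,d\mu^\pi\ge\frac{hwT'}{32}.$$

**Proof.** Put $r=\lceil T/T'\rceil$, so that $T\le rT'\le2T$. Let $\pi_1,\dots,\pi_r$ be independent and uniform on $\Pi$. Call $R\in\mathcal Q_i$ *occupied* if it meets some $\pi_a(H)$. In this case let $a(R)$ be the smallest such $a$, and put $H_R=\pi_{a(R)}(H)\cap R$.

At most $2T$ cubes are occupied. Because $T\le N_i$, their expected number is

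$$N_i\big(1-(1-T'/N_i)^r\big)\ge N_i\big(1-e^{-T/N_i}\big)\ge T/2 .$$

With independent uniform signs $\varepsilon_R$, $R\in\mathcal Q_i$, define

$$m=\sum_{R\text{ occupied}}\varepsilon_Rg_R,\qquad g_R=h\sum_{Q\in\mathcal Q_j,\ Q\subseteq H_R}\varphi_Q .$$

This function consists of at most $2Tu$ bumps, so $m\in\mathcal F_0$.

Let $\mathcal G$ be the $\sigma$-field generated by $U$, the signs, and the actions of $\pi_1,\dots,\pi_r$ on $\mathcal Q_i$. It determines the occupied cubes and the indices $a(R)$. Given $\mathcal G$, the sets $H_R$ are independent, and

$$\mathbf P\{Q\subseteq H_R\mid\mathcal G\}\le uN_i/N_j\qquad(Q\in\mathcal Q_j,\ Q\subseteq R). \tag{8}$$

For $\Pi=\Pi_j$ this holds because a uniform element of $\Pi_j$ permutes the children of all cubes of level less than $j$ independently and uniformly. For $i=0$ there is only one $R$, and (8) follows from transitivity. For $i=j$ we have $H_R=R$, and both statements are trivial.

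List the cubes of $\mathcal Q_j$ probed by $z_1$ in a fixed order, then those probed by $z_2$, and so on. The list has at most $3^dn$ entries. Call an occupied cube $R$ *hit* if some entry is contained in $H_R$. Put $v=N_j/(2N_iu)$. If $R$ is hit, then one of the following holds:

1. More than $v$ entries lie in $R$.
2. One of the first $\lfloor v\rfloor$ entries lying in $R$ is contained in $H_R$.

By admissibility, the first case occurs for at most $3^dn/v\le T/8$ cubes.

To bound the probability of the second case, apply the estimate with the same $U$ to $m-\varepsilon_Rg_R$. Given $\mathcal G$, the resulting list is independent of $H_R$. It agrees with the original list up to and including the first entry contained in $H_R$. By (8), the second case has conditional probability at most $vuN_i/N_j=1/2$.

So the expected number of occupied cubes which are not hit is at least $T/4-T/8=T/8$.

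Suppose that $R$ is occupied and not hit. Changing the sign $\varepsilon_R$ then leaves the data unchanged, so $R$ is still not hit and $m_n$ is the same. But it changes $m$ by at least $2h$ at every point of $H_R$. At each such point, the average of $\min\{|m_n-m|,h\}$ over the two signs is therefore at least $h/2$. Since $\mu^{\pi_{a(R)}}(H_R)\ge w$, we get

$$\sum_{a=1}^r\mathbf E\int_{\pi_a(H)}\min\{|m_n-m|,h\}\,d\mu^{\pi_a}\ge\frac{hw}2\cdot\frac T8 .$$

Take $\pi=\pi_a$ with an independent uniform index $a$, and use $T/r\ge T'/2$. $\square$

**Proof of Theorem 2.** Put $t=16\cdot3^dn$. Choose a set $H$ of $t$-admissible type $(j,i,T,u)$ with

$$N_j^{-\alpha}(Tu)^{-1/\tau}\mu(H)\ge\Psi_t(\mu)/2 .$$

Since $T\le N_j$, the left-hand side is at most $T^{-p/d}$. Lemma 2 therefore gives $T\lesssim n$.

Let $w_1\ge w_2\ge\dots$ be the ordered masses $\mu(H\cap R)$, $R\in\mathcal Q_i$. At most $T$ of them are positive, and $\sum_{l\le T}1/l\le1+\log T$. So there is a $T'$ with

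$$T'w_{T'}\ge\frac{\mu(H)}{1+\log T}.$$

Apply Lemma 4 to the part of $H$ in the corresponding $T'$ cubes, with $w=w_{T'}$. This gives $e_n([\mu])\gtrsim\Psi_t(\mu)/\log n$. Finally, $\Psi_t(\mu)\gtrsim\Psi_n(\mu)$ by Lemma 2. $\square$

### 3.3 Proof of Theorem 3

The proof uses standard arguments. We have $2^{-d/\tau}\|\mu\|_j\le\|\mu\|_{j+1}\le\|\mu\|_j$. Hence $N_j^{-\alpha}\|\mu\|_j\asymp\Lambda_n(\mu)$ whenever $N_j\asymp n$. Scrambling does not change $\|\mu\|_j$.

For the upper bounds take $M=\lceil p\rceil$, the largest $j$ with $(M+1)^dN_j\le n$, and $m_n=\sum_{Q\in\mathcal Q_j}P_Q1_Q$. By (3) and Hölder's inequality,

$$\int|m_n-m|\,d\mu\lesssim N_j^{-\alpha}\sum_{Q\in\mathcal Q_j}|m|_Q\,\mu(Q)\le CN_j^{-\alpha}\|\mu\|_j .$$

For the lower bounds take the smallest $j$ with $N_j\ge2\cdot3^dn$, and put

$$h_Q=c_*N_j^{-\alpha}\big(\mu(Q)/\|\mu\|_j\big)^{\tau'-1}\qquad(Q\in\mathcal Q_j).$$

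Then $(\sum_Qh_Q^\tau)^{1/\tau}=c_*N_j^{-\alpha}$, and

$$\lambda:=\sum_Qh_Q\,\mu(Q)=c_*N_j^{-\alpha}\|\mu\|_j\asymp\Lambda_n(\mu).$$

Let $\pi$ be uniform on a subgroup $\Pi$ of $\Pi_j$ acting transitively on $\mathcal Q_j$. For any fixed set of at most $n$ points and any $Q$, the cube $\pi(Q)$ is probed with probability at most $1/2$.

For a nonadaptive estimate take $m=\sum_Q\varepsilon_Qh_Q\varphi_{\pi(Q)}\in\mathcal F_0$ with independent uniform signs. The design is independent of $\pi$ and of the signs. If $\pi(Q)$ is not probed, the data do not depend on $\varepsilon_Q$. As in Lemma 4,

$$\mathbf E\sum_Q\int_{\pi(Q)}\min\{|m_n-m|,h_Q\}\,d\mu^\pi\ge\lambda/4. \tag{9}$$

For deterministic estimates, let $Z$ be any set of at most $n$ points. Let $f$ be the sum of $h_Q\varphi_{\pi(Q)}$ over those $Q$ for which no point of $Z$ probes $\pi(Q)$. By averaging over $\pi$, there is a $\pi\in\Pi$ for which

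$$f\in\mathcal F_0,\qquad f=0\text{ on }Z,\qquad\int|f|\,d\mu^\pi\ge\lambda/2. \tag{10}$$

Now let $Z$ be the design which the estimate uses for the zero function. The estimate gives the same result for $f$ and $-f$. So its error is at least $\lambda/2$ for one of them. $\square$

### 3.4 Proof of Theorem 4

Put $\sigma=s/d$, so that $2^{js}=N_j^\sigma$. Then

$$\kappa_0=\alpha+\frac\sigma\tau,\qquad\kappa_1=\alpha+\frac1\tau,\qquad\kappa_2=\alpha+\sigma,\qquad\kappa_3=\frac{\kappa_0}{1-\sigma},$$

which shows $\kappa_0<\kappa$.

If $\mathcal M$ is invariant, we use $\Pi=\Pi_j$ in the lower bounds. The family of parallel planes is contained in $\mathcal M_{s,1}$. For it we use the group $\Pi$ of all maps which add a fixed pattern modulo 2 to the first $j$ binary digits of the coordinates. This subgroup of $\Pi_j$ is transitive on $\mathcal Q_j$ and maps the family to itself.

**Proof of c).** Let $\mu\in\mathcal M_{s,K}$. The bound on the masses gives $\|\mu\|_j\le(KN_j^{-\sigma})^{1/\tau}$. The bound on the number of charged cubes and Hölder's inequality give $1\le\|\mu\|_j(KN_j^\sigma)^{1/\tau}$. So $\Lambda_n(\mu)\asymp n^{-\kappa_0}$, and the assertion follows from Section 3.3.

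**Proof of the lower bound in a).** Fix $\mu\in\mathcal M$ and put $t=16\cdot3^dn$. We apply Lemma 4 three times. For parallel planes, these constructions are close to lower bounds in Heinrich (2023b).

1. Take the smallest $j$ with $N_j\ge t$ and the type $(j,j,N_j,1)$. Let $H$ be the union of the cubes of $\mathcal Q_j$ with mass at least $w=N_j^{-\sigma}/(2K)$. Then $\mu(H)\ge1/2$, and hence $T'\ge N_j^\sigma/(2K)$.
2. Take the same $j$ and the type $(j,0,1,1)$. Let $H$ be a cube of $\mathcal Q_j$ of largest mass. Then $T'=1$ and $w=\mu(H)\asymp N_j^{-\sigma}$.
3. Take the smallest $j$ with $N_j^{1-\sigma}\ge Kt$. Let $H$ be the union of the cubes of $\mathcal Q_j$ with positive mass. Their number $u$ satisfies $N_j^\sigma/K\le u\le KN_j^\sigma$. Take the type $(j,0,1,u)$ and $T'=w=1$.

All three types are $t$-admissible, and in case $l$ we have

$$hwT'\asymp h\,\mu(H)\asymp n^{-\kappa_l}. \tag{11}$$

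Hence $e_n(\mathcal M)\gtrsim n^{-\kappa}$.

**An auxiliary inequality.** If $\sigma<1/2$, put $\gamma=1-2\sigma$. If $\sigma\ge1/2$, choose $\gamma\in(0,2-2\sigma]$ so small that $\frac{\sigma}{\sigma+\gamma}\cdot\frac pd>\frac1\tau$. In both cases

$$\gamma>0,\qquad\gamma\ge1-2\sigma,\qquad\rho:=\sigma+\gamma/2\in[1/2,1].$$

For real $V,b\ge1$ define

$$g(V,b)=(nV)^{-\alpha}\,b^{-1/\tau}\min\big\{1,\ (b/n)^\sigma\min\{V,b\}^\gamma\big\}.$$

Then $g(n^x,n^y)=n^{-F(x,y)}$ for $x,y\ge0$, where

$$F(x,y)=\alpha(1+x)+\frac y\tau+\max\big\{0,\ \sigma(1-y)-\gamma x,\ \sigma(1-y)-\gamma y\big\}.$$

The function $F$ is convex and piecewise affine, and it tends to infinity as $x+y\to\infty$. The vertices of its three affine pieces in the quadrant are $(0,1)$, $(0,0)$ and $(\zeta,\zeta)$, where $\zeta=\sigma/(\sigma+\gamma)$. The values there are $\kappa_1$, $\kappa_2$ and $\alpha+\zeta p/d$.

If $\sigma<1/2$, the last value equals $\kappa_3$. If $\sigma\ge1/2$, it exceeds $\kappa_1$ by the choice of $\gamma$, and also $\kappa_3\ge2p/d-1/\tau>\kappa_1$. In both cases $\min F=\kappa$, so

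$$g(V,b)\le n^{-\kappa}. \tag{12}$$

Under the assumption of b), $F$ has a unique minimizer $(x^*,y^*)$. Being convex with finitely many affine pieces, it then satisfies $F(x,y)\ge\kappa+\eta(|x-x^*|+|y-y^*|)$ for some $\eta>0$. That is,

$$g(V,b)\le n^{-\kappa}\,2^{-\eta\,\delta(V,b)},\qquad\delta(V,b)=\Big|\log_2\frac V{n^{x^*}}\Big|+\Big|\log_2\frac b{n^{y^*}}\Big|. \tag{13}$$

**Proof of the upper bound in a).** Let $\mu\in\mathcal M_{s,K}$, let $H$ have the $n$-admissible type $(j,i,T,u)$, and put $b=Tu\ge u$. Admissibility gives $N_j\ge nu$ and $N_i/N_j\le b/(nu^2)$. At most $KN_i^\sigma$ cubes of $\mathcal Q_i$ have positive mass, so

$$\mu(H)\le K^2u\,(N_i/N_j)^\sigma\le K^2(b/n)^\sigma u^{1-2\sigma}\le K^2(b/n)^\sigma u^\gamma .$$

Together with $\mu(H)\le1$, this yields $N_j^{-\alpha}b^{-1/\tau}\mu(H)\le K^2g(u,b)$. By (12), $\Psi_n(\mu)\le K^2n^{-\kappa}$. Now apply Theorem 1.

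**Proof of b).** It suffices to construct an estimate which uses at most a constant times $n$ observations and has expected error $\lesssim n^{-\kappa}$. We use (1) with $M=\lceil p\rceil$ and different search parameters.

Inspect all cubes of the levels with $N_j\le n$. For $N_j>n$ and $b\in\{1,2,4,\dots,N_j\}$ put

$$V=N_j/n,\qquad\omega=\omega_{j,b}=(1+\delta(V,b))^{-3}.$$

The points $(\log_2V,\log_2b)$ are distinct and lie in a translate of $\mathbb Z^2$. Hence

$$\sum_{j,b}\omega_{j,b}\lesssim1\qquad\text{and}\qquad\sum_{j,b}\omega_{j,b}^{-1}\,2^{-\eta\,\delta(V,b)}\lesssim1. \tag{14}$$

We run an independent search for each of the finitely many pairs $(j,b)$ with $V\le b\le n$. Put $k=n/b$ and $W_i=N_j/N_i$. Since $1\le kV^2=N_jV/b\le N_j$, there is an $i_0\in\{0,\dots,j\}$ with

$$kV^2\le W_{i_0}<2^dkV^2.$$

The parameters of the search are

$$\nu=\omega n,\qquad k_i=\frac{\omega k}{(1+i-i_0)^2}\quad(i\ge i_0),\qquad k_i=0\quad(i<i_0).$$

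For this search the mean in Lemma 3 a) is at most $3\omega n$. By (14) and Chernoff's inequality, we can stop the whole procedure after a suitable constant times $n$ observations and change its result only with probability at most $e^{-cn}$. By Lemma 1, this changes the expected error by at most a constant times $e^{-cn}$. So we may analyze the procedure without stopping.

Let $\mu\in\mathcal M_{s,K}$. We claim that for all pairs $(j,b)$ with $N_j>n$

$$\mathbf E\,\mu(A_{j,b}\setminus\mathcal I)\lesssim\omega^{-1}(b/n)^\sigma\min\{V,b\}^\gamma. \tag{15}$$

For $b>n$ the right-hand side is at least one. For $b<V$ we have

$$\mu(A_{j,b})\le Kb(nV)^{-\sigma}\le K(b/n)^\sigma b^{1-2\sigma}\le K(b/n)^\sigma b^\gamma.$$

It remains to consider $V\le b\le n$. We apply Lemma 3 b) with the above $i_0$. Only cubes $R$ of positive mass contribute, so

$$\mathbf E\,\mu(A_{j,b}\setminus\mathcal I)\le K^2\sum_{i=i_0}^jW_i^{-\sigma}\max_{R\in\mathcal Q_i}\mathbf E|D(R)| .$$

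For $i=i_0$, integration of (4) gives $\mathbf E|D(R)|\le V/\omega$. The corresponding term of the sum is at most

$$\omega^{-1}k^{-\sigma}V^{1-2\sigma}\le\omega^{-1}k^{-\sigma}V^\gamma.$$

For $i>i_0$, integration of (5) gives $\mathbf E|D(R)|\le2(W_{i-1}/k_{i-1})^{1/2}$. Moreover, $D(R)$ is empty if $W_{i-1}\le k_{i-1}$. As $\rho\ge1/2$, we have $\mathbf E|D(R)|\le2(W_{i-1}/k_{i-1})^\rho$ in either case. So these terms sum to at most a constant times

$$(\omega k)^{-\rho}\sum_{i>i_0}(i-i_0)^{2\rho}\,W_i^{\gamma/2}\lesssim(\omega k)^{-\rho}(kV^2)^{\gamma/2}\le\omega^{-1}k^{-\sigma}V^\gamma .$$

This proves (15).

Combining (15) with the trivial bound $\mu(A_{j,b})\le1$, and using (2), (13) and (14), we obtain

$$\mathbf E\int|m_n-m|\,d\mu\lesssim\sum_{j,b}\omega_{j,b}^{-1}\,g(N_j/n,b)\lesssim n^{-\kappa}.\qquad\square$$

### 3.5 Proof of Theorem 5

We place hard problems for different sample sizes on disjoint cubes. This device, and the use of Fatou's lemma, are taken from Antos, Györfi and Kohler (2000) and Kohler (2014).

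Choose $n_3,n_4,\dots$ with $n_{l+1}\ge2n_l$ and $a_{n_l}\le2^{-l(d\alpha+s+2)}$. Put

$$\theta_l(x)=2^{-l}\big(x+(4,\dots,4)\big)\qquad(l\ge3).$$

Then $S_l=\theta_l([0,1)^d)$ is a cube of $\mathcal Q_l$, and the sets $\theta_l((-1,2)^d)$ are pairwise disjoint. For $f_l\in\mathcal F_0$ and $\mu_l\in\mathcal M_{s,2^d}$ define

$$m=\sum_{l\ge3}2^{-l(d\alpha+1)}f_l\circ\theta_l^{-1},\qquad\mu=c_s\sum_{l\ge3}2^{-ls}\,\mu_l\circ\theta_l^{-1}, \tag{16}$$

where $c_s$ makes $\mu$ a probability measure. The first series converges uniformly, and its $l$-th term has seminorm at most $2^{-l}C$. So $m\in\mathcal F$.

A cube of $\mathcal Q_j$ meets at most one $S_l$ with $l\le j$, and receives from it mass at most $c_s2^d2^{-js}$. The cubes $S_l$ with $l>j$ have total mass at most $c_s\sum_{l>j}2^{-ls}$, and they lie in $[0,3\cdot2^{-j})^d$. In particular, at most $3^d+\sum_{3\le l\le j}2^d2^{(j-l)s}$ cubes of $\mathcal Q_j$ have positive mass. Hence $\mu\in\mathcal M_{s,K}$, with $K$ depending only on $s$ and $d$.

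Let $\bar\kappa$ be $\kappa$ or $\kappa_0$, according to the assertion considered. Put

$$Y_l=2^{l(d\alpha+s+1)}\,n_l^{\bar\kappa}\ \mathbf E_U\int_{S_l}|m_{n_l}-m|\,d\mu ,$$

where $\mathbf E_U$ is the expectation over the randomization of the estimate. At $n=n_l$ the ratio in Theorem 5 is at least $2^lY_l$. So it suffices to find $f_l$ and $\mu_l$ with $\limsup_lY_l>0$.

*General and nonadaptive estimates.* For every $n$ there is a random pair $(f,\mu')$ with finitely many values in $\mathcal F_0\times\mathcal M_{s,2^d}$ such that every estimate $\hat f$ of the kind considered, based on $n$ observations, satisfies

$$\mathbf E\min\Big\{1,\ n^{\bar\kappa}\int|\hat f-f|\,d\mu'\Big\}\gtrsim1. \tag{17}$$

For general estimates this follows from Lemma 4 and (11), because the truncated error in Lemma 4 is at most $h\mu(H)$. For nonadaptive estimates it follows from (9), where the truncated error is at most $\lambda\asymp n^{-\kappa_0}$.

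Let the pairs $(f_l,\mu_l)$ be independent and distributed as $(f,\mu')$ for $n=n_l$. Given all pairs except the $l$-th, the function $2^{l(d\alpha+1)}m_{n_l}\circ\theta_l$ is an estimate of $f_l$ based on $n_l$ observations. It is nonadaptive if $m_{n_l}$ is. On $S_l$ only the $l$-th terms of (16) are present. So (17) and Jensen's inequality give $\mathbf E\min\{1,Y_l\}\gtrsim1$. By Fatou's lemma,

$$\mathbf E\limsup_{l\to\infty}\min\{1,Y_l\}\ge\limsup_{l\to\infty}\mathbf E\min\{1,Y_l\}>0 .$$

Hence $\limsup_lY_l>0$ for some realization.

*Deterministic estimates.* We choose the pairs recursively. Let $m^{(l)}$ be the sum of the terms of $m$ in (16) with index less than $l$. Let $Z_l$ be the design which $m_{n_l}$ uses for $m^{(l)}$, and let $\hat m^{(l)}$ be its result.

The set $Z_3\cup\dots\cup Z_l$ has at most $2n_l$ points. By (10) there are $f_l\in\mathcal F_0$ and $\mu_l\in\mathcal M_{s,2^d}$ such that $f_l\circ\theta_l^{-1}$ vanishes on this set and $\int|f_l|\,d\mu_l\gtrsim n_l^{-\kappa_0}$. By the triangle inequality, we can choose the sign of $f_l$ so that

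$$\int\big|2^{l(d\alpha+1)}\hat m^{(l)}\circ\theta_l-f_l\big|\,d\mu_l\ge\int|f_l|\,d\mu_l .$$

All terms of $m$ with index at least $l$ vanish on $Z_l$. Therefore $m_{n_l}$ returns $\hat m^{(l)}$ for the final function $m$ as well. This gives $Y_l\gtrsim1$ for all $l$. $\square$
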